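# Line Search Simulates the Reflected Langevin Equation Exactly

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider sampling from a posterior restricted to models with a small worst-group training risk. Wang et al. [2023] do so by shortening each Langevin step until it is feasible, and informally motivate this as a simulation of the reflected Langevin equation. We ask what error the line search introduces. For a flat potential on a convex set, the iterates converge to the wrong law, an electrostatic equilibrium measure. Yet the same chain has exactly the law of reflected Brownian motion when it is stopped at a fixed sum of step sizes. We then remove the gradient step and let the potential enter through the line search. The resulting algorithm returns an exact sample of the reflected Langevin diffusion at any prescribed time, for every convex body, every Lipschitz potential and every step size. The potential need not be convex or smooth. The expected number of steps is polynomial in the dimension and linear in the time horizon.

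## 1 INTRODUCTION

Constraints are a convenient way to use training environments in out-of-distribution prediction. Wang et al. [2023] discard the models whose risk exceeds a threshold in some environment, and update the remaining ones with a few test samples. Prediction then requires samples from a density supported on the constraint set.

The natural dynamics for such a density is the reflected Langevin equation. Its discretizations have a bias that vanishes only with the step size [Bossy et al., 2004, Bubeck et al., 2018]. Exact simulation in several dimensions has required special geometry, and even on the orthant the method of Blanchet and Murthy [2018] has infinite expected running time.

Wang et al. use a particularly simple scheme, which takes the largest step that stays in the set. They choose it for convenience and do not analyze it. The step size depends on the noise, and the chain often stops on the boundary, so one might expect a worse error than that of more refined schemes.

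In this work we show that the line search need not introduce any error. Its bias comes from stopping after a fixed number of iterations, and disappears when time is measured by the accepted step sizes. The error of the gradient step can also be removed, by adding one condition to the search. To our knowledge, this gives the first exact simulation algorithm for reflected Langevin diffusions on general convex bodies. We prove that its expected cost is polynomial, even in the presence of corners.

Sec. 2 gives the setup and identifies the limit of the iterates. Sec. 3 derives the algorithm, and Sec. 4 states its guarantees. Sec. 5 discusses earlier work and Sec. 6 concludes. Complete proofs follow the references.

## 2 CONSTRAINED SAMPLING AND ITS BIAS

**Notations** We write $|\cdot|$ for the Euclidean norm, $\mathrm{Per}$ for surface area, and $p_t$ for the density of $\mathcal N(0,2tI)$. The symbol $\lesssim$ hides universal constants.

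**Constrained posteriors and line search** Given $m$ training environments, the constrained posterior is
$$p_C(d\theta)\propto e^{-U(\theta)}\mathbf 1_{\mathcal C}(\theta)\,d\theta,\qquad \mathcal C=\{\theta\in\Theta:\max_{e\le m}\hat R_e(\theta)\le\rho\}.$$
Here $\hat R_e$ is an empirical risk, and $U$ is the adaptation loss plus the negative log prior. Throughout, we assume only that:

- $\mathcal C\subset\mathbb R^d$ is closed and convex, with $B(0,r)\subset\mathcal C\subset B(0,R)$ after a translation;
- $U$ is $L$-Lipschitz on $\mathcal C$, for a known $L\ge0$.

These assumptions cover strictly feasible linear models with a convex constraint loss and a norm bound. The reflected Langevin equation is
$$dX_t=-\nabla U(X_t)\,dt+\sqrt2\,dW_t-\mathbf n_t\,d\ell_t, \tag{1}$$
where $\mathbf n_t$ is an outward normal at $X_t$, and $\ell$ increases only on $\partial\mathcal C$. For $U=0$ it has a unique strong solution, reflected Brownian motion [Tanaka, 1979]. Since $\nabla U$ is bounded, Girsanov's theorem gives a solution that is unique in law for general $U$.

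The sampler of Wang et al., which we call LS-LMC, draws $z_k\sim\mathcal N(0,I)$ and sets
$$\theta_k=\theta_{k-1}-\eta_k\nabla U(\theta_{k-1})+\sqrt{2\eta_k}\,z_k,$$
with $\eta_k\in[0,h]$ maximal subject to $\theta_k\in\mathcal C$. It returns the last of a fixed number of iterates.

**Bias of the iterates** To isolate the effect of the search, take $U=0$, so that the target is uniform.

**Lemma 1.** *Let $U=0$ and $V=\int_0^hp_t\,dt$. The iterates of LS-LMC converge in total variation to a law $\mu$ with the following properties.*

*(i) It is the unique probability measure on $\mathcal C$ for which $V*\mu$ is almost everywhere constant on $\mathcal C$.*

*(ii) $\mu(\partial\mathcal C)\ge\gamma/(1+\gamma)$, where $\gamma=\sqrt{h/2}\;\mathrm{Per}(\mathcal C)/\mathrm{vol}(\mathcal C)\ge\sqrt{h/2}\;d/R$.*

*(iii) If $\mathcal C=B(0,r)$ and $d\ge3$, the stationary mean of $\eta_k$ is at most $r^2/(d(d-2))$, for every $h$.*

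*Proof.* See Appendix A.4. □

In three dimensions $V(v)=\mathrm{erfc}\big(|v|/(2\sqrt h)\big)/(4\pi|v|)$, a screened Coulomb potential. The iterates therefore spread like charge on a conductor. By (ii), reaching total variation error $\varepsilon\le1/2$ in the limit requires $h\lesssim\varepsilon^2R^2/d^2$.

## 3 EXACT SIMULATION BY LINE SEARCH

### 3.1 WHY NOT COUNT ITERATIONS?

A shortened step represents less diffusion time than a full one. This suggests running the chain until $\sum_k\eta_k$ reaches a prescribed value, and shortening the last step to meet it. The simplest case can be computed by hand.

*Example 1.* Take the half-line $[0,\infty)$, with $U=0$, no cap on the step, and a start at $x>0$. Up to time $t$, the path $x+\sqrt{2t}\,z$ either stays feasible or hits the origin. The feasible paths contribute the density $p_t(y-x)$.

The probability of a hit by time $t$ is $\mathbb P(z<-x/\sqrt{2t})$, which is half that of Brownian motion. At the origin, negative draws take no time. The first positive draw then gives the marginals of reflected Brownian motion started at $0$.

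For reflected Brownian motion, the paths that have hit the origin contribute $2p_t(y+x)$. Here they contribute half of this. The total is $p_t(y-x)+p_t(y+x)$, exactly the reflected heat kernel.

### 3.2 MOVING THE LOSS INTO THE SEARCH

A change of clock cannot be expected to repair the gradient step, which is biased even without constraints. We therefore drop it and move along a ray $x+sz$, where $0\le s\le\bar s:=\sqrt{2h}$. Put $\kappa=L/\sqrt d$ and
$$H_{x,z}(s)=U(x+sz)-U(x)+\tfrac{\kappa s}{2}\,(|z|^2+d).$$
This function is nondecreasing in $s$, because $L|z|\le\frac\kappa2(|z|^2+d)$. Draw $\xi\sim\mathrm{Exp}(1)$, and let $S$ be the largest $s\le\bar s$ with $x+sz\in\mathcal C$ and $H_{x,z}(s)\le\xi$. Uphill moves thus tend to stop earlier.

By convexity of $\mathcal C$,
$$\mathbb P(S\ge s\mid z)=\mathbf 1_{\mathcal C}(x+sz)\,e^{-H_{x,z}(s)}.$$
On the event $S\ge s>0$, the point $y=x+sz$ therefore has the sub-probability density
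$$\mathbf 1_{\mathcal C}(y)\,e^{U(x)-U(y)}\,w_s(y-x),\qquad w_s(v)=\frac{1}{(2\pi s^2)^{d/2}}\exp\Big(-\frac{(1+\kappa s)|v|^2}{2s^2}-\frac{\kappa sd}{2}\Big). \tag{2}$$

The Fokker–Planck equation of (1) transports a density $e^{-U}w$ with velocity $-\nabla\log w$. For $w=w_s$ this velocity is $(1+\kappa s)z/s$, which points along the ray. It remains to travel at that speed, which amounts to using the clock
$$\tau(s)=\int_0^s\frac{a\,da}{1+\kappa a}=\frac{\kappa s-\log(1+\kappa s)}{\kappa^2},$$
with $\tau(s)=s^2/2$ when $\kappa=0$. This choice gives the identity on which our results rest:
$$\frac vs\,w_s(v)=-\tau'(s)\,\nabla w_s(v). \tag{3}$$

### 3.3 ALGORITHM IMPLEMENTATION

**Algorithm 1** Exact simulation of (1).

**Require:** $\theta_0\in\mathcal C$, a horizon $T>0$ and a cap $\bar s>0$.

Set $T_0=0$. For $k=1,2,\dots$:

1. Draw independent $z_k\sim\mathcal N(0,I)$ and $\xi_k\sim\mathrm{Exp}(1)$.
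2. Let $S_k$ be the largest $s\in[0,\bar s]$ such that
$$\theta_{k-1}+sz_k\in\mathcal C,\qquad H_{\theta_{k-1},z_k}(s)\le\xi_k,\qquad T_{k-1}+\tau(s)\le T.$$
3. Set $\theta_k=\theta_{k-1}+S_kz_k$ and $T_k=T_{k-1}+\tau(S_k)$.
4. If $T_k=T$, set $N=k$ and **return** $\theta_N$.

When $L=0$ this is LS-LMC with $\eta_k=S_k^2/2$, and only the stopping rule has changed. For Gaussian linear regression with a norm bound, the first two conditions in step 2 reduce to $m+2$ quadratic equations.

For any $C^1$ potential, the second condition fails at the first point of a Poisson process with intensity $H'_{x,z}(s)\le\kappa(|z|^2+d)$. Thinning finds this point exactly, using at most $2L\sqrt d\,\bar s$ directional derivatives per step on average.

## 4 THEORETICAL ANALYSIS

**Exactness** Our main result has no restriction on the step size, the boundary or the starting point.

**Theorem 2.** *For every $\theta_0\in\mathcal C$ and all $T,\bar s>0$, Algorithm 1 terminates almost surely. Its output has exactly the law of $X_T$, where $X$ solves (1) with $X_0=\theta_0$.*

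*Proof.* The full proof is in Appendix A.3. By (3), each ray carries the Fokker–Planck flux of its own density. The flux is linear in the density, so the same holds for the superposition of all rays. No mass leaves $\mathcal C$, which gives the reflecting boundary condition. □

Restarting the algorithm at successive observation times gives exact finite-dimensional distributions, by the Markov property. The rays themselves are not diffusion paths, as the hitting probabilities in Example 1 show.

**Cost** Exactness alone does not make the algorithm usable. At a vertex of a cube, a step has positive length with probability $2^{-d}$. The next result shows that a run started in the interior does not lose much time in such places.

**Theorem 3.** *Let $\theta_0$ be at distance at least $\delta\in(0,r]$ from $\partial\mathcal C$, and put $\Lambda=2R\sqrt d\,(L+1/\delta+1/\bar s)$. For every $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,*
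$$N\lesssim\Big(\frac1{\bar s^2}+\frac{d^2}{r^2}+L^2\Big(d+\frac{R^2}{r^2}\Big)\Big)T+\frac{R^2}{r^2}\Big(LR+d\log\frac\Lambda\varepsilon\Big).$$
*The same bound with $\varepsilon=1$ holds for $\mathbb EN$.*

*Proof.* The full proof is in Appendix A.5. It shows that each step contracts the time-discounted law of the iterate in an electrostatic energy norm. The contraction rate follows from an explicit Sobolev extension for convex bodies. □

We note two consequences.

(i) Every convergence bound for the diffusion holds unchanged for the output. For example, if $U$ is smooth and $\lambda$-strongly convex, synchronous coupling gives $W_2(\mathrm{Law}(\theta_N),p_C)\le2Re^{-\lambda T}$. The cost is then logarithmic in the inverse error, at a fixed step size and without a Metropolis correction.

(ii) The term $d^2T/r^2$ cannot be improved for this algorithm. On $B(0,r)$ with $L=0$ and $d\ge3$, Lemma 1(iii) and the ergodic theorem give $\lim_{T\to\infty}N/T\ge d(d-2)/r^2$ for every cap. We do not know whether the term $L^2R^2T/r^2$ is necessary.

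**Inexact search** Wang et al. use bisection. Suppose the search returns the largest step allowed by $\bar s$ and $T$ whenever that step is feasible. Otherwise it returns a feasible step within $\varepsilon_b$ of the exact one. The resulting errors accumulate only additively.

**Proposition 4.** *Let $U$ be convex with a Lipschitz gradient. Let $\tilde N$ be the number of steps of the inexact algorithm and $\tilde\theta$ its output. If $\mathbb E\tilde N<\infty$, then*
$$W_1\big(\mathrm{Law}(\tilde\theta),\mathrm{Law}(X_T)\big)\le\mathbb E\tilde N\cdot\big(\varepsilon_b\sqrt d+\sqrt{2d\bar s\varepsilon_b}+2L\bar s\varepsilon_b\big).$$

*Proof.* See Appendix A.6. □

The count $\tilde N$ is observable. Theorem 3 bounds the number of steps only for exact search.

## 5 RELATED WORK

The closest work comes from Monte Carlo methods for partial differential equations. Walks along uniformly directed rays between boundary points are used to estimate harmonic and heat potentials [Sabelfeld and Simonov, 1994]. On a convex body they converge to the classical equilibrium charge [Mascagni and Simonov, 2004], which is the uncapped analogue of Lemma 1(i). Rays stopped at a Neumann boundary also underlie the elliptic solvers of Ermakov and Sipin [2009] and Sawhney et al. [2023].

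For $U=0$ and a smooth boundary, Theorem 2 is thus best viewed as a sampling counterpart of classical integral representations. Our additions are the stopping rule and clock that handle any Lipschitz potential without weights, the validity on every convex body, and the polynomial cost bound. The energy argument behind that bound follows an idea of Poincaré for the double layer operator; see Steinbach and Wendland [2001] and Khavinson et al. [2007].

Exact reflection is available for half-spaces [Lépingle, 1995] and planar wedges [Bras and Kohatsu-Higa, 2023]. Blanchet and Murthy [2018] treat the orthant and allow oblique reflection, which we do not. Schemes for general domains have a finite order of accuracy [Bossy et al., 2004, Leimkuhler et al., 2023], and the guarantees for projected Langevin Monte Carlo are polynomial in the inverse error [Bubeck et al., 2018]. Without a boundary, the exact algorithm of Beskos and Roberts [2005] needs second derivatives of the potential. Parametrix methods [Bally and Kohatsu-Higa, 2015] are related in spirit to ours, but produce weighted estimators.

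Stopping a ray at an exponential threshold is an idea from slice sampling [Neal, 2003] and rejection-free sampling [Peters and de With, 2012]. The velocity $-\nabla\log w$ is that of the probability flow [Song et al., 2021].

We do not claim faster sampling from the stationary law than geometric random walks. For uniform targets, Kook and Vempala [2026] bound the relaxation time of hit-and-run by $O(d^2/r^2)$ times that of the diffusion. This is the same factor as in Theorem 3.

## 6 CONCLUSION

Line search is an exact treatment of a convex reflecting boundary, provided time is measured along the search. The same mechanism accounts exactly for a Lipschitz potential, at polynomial expected cost.

Our results need a convex constraint set, so they do not cover the 0/1-loss constraints that Wang et al. use for classification. We have not quantified the bias of LS-LMC with a nonzero gradient, and we report no experiments. Extensions to nonconvex sets and oblique reflection remain open.

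## A SUPPLEMENTARY MATERIAL

Run Algorithm 1 forever, without the condition involving $T$. Interpolate it by
$$Y_{T_{k-1}+\tau(s)}=\theta_{k-1}+sz_k,\qquad 0\le s\le S_k.$$
The output for horizon $T$ is then $Y_T$, and $N=\min\{k:T_k\ge T\}$. Lipschitz functions on $\mathcal C$, including $U$, are extended to bounded Lipschitz functions on $\mathbb R^d$.

### A.1 ONE STEP

For $\alpha\ge0$ and $s_0\in[0,\bar s]$, define
$$V_{s_0}=\int_{s_0}^{\bar s}e^{-\alpha\tau(s)}\,\tau'(s)\,w_s\,ds,\qquad V=V_0.$$
For $\alpha=\kappa=0$, this $V$ is the kernel in Lemma 1. Since $w_s$ is bounded by the density of $\mathcal N(0,s^2I)$, identity (3) gives $\|\tau'(s)\nabla w_s\|_1\le\sqrt d$. Hence $V_{s_0}\in W^{1,1}(\mathbb R^d)$.

**Lemma 5.** *Consider one step from $x\in\mathcal C$. For bounded measurable $\varphi$ and Lipschitz $f$,*
$$\mathbb E\int_0^{T_1}e^{-\alpha t}\varphi(Y_t)\,dt=\int_{\mathcal C}e^{U(x)-U(y)}V(y-x)\varphi(y)\,dy, \tag{4}$$
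$$\begin{aligned}&\mathbb E\big[e^{-\alpha\tau(S)}f(x+Sz)-e^{-\alpha\tau(s_0)}f(x+s_0z);\ S\ge s_0\big]\\&\qquad=-\int_{\mathcal C}e^{U(x)-U(y)}\big\{\nabla V_{s_0}(y-x)\cdot\nabla f(y)+\alpha V_{s_0}(y-x)f(y)\big\}\,dy.\end{aligned} \tag{5}$$

*Proof.* For (4), substitute $t=\tau(s)$ and use (2).

By the theorems of Rademacher and Fubini, $f$ is differentiable at $x+sz$ for almost all $(s,z)$. The left side of (5) is therefore
$$\int_{s_0}^{\bar s}e^{-\alpha\tau(s)}\,\mathbb E\big[z\cdot\nabla f(x+sz)-\alpha\tau'(s)f(x+sz);\ S\ge s\big]\,ds.$$
Write the expectation using (2), with $z=(y-x)/s$, and apply (3). □

The clock diverges, for the following reason. If $z\in B(-x,r)$, then $x+sz\in\mathcal C$ for all $s\le1$, and $|z|\le2R$. Also $H_{x,z}(s)\le\kappa s(|z|^2+d)$. Thus $\mathbb P(S\ge\min\{1,\bar s\})$ has a positive lower bound that does not depend on $x$. It follows that $T_k\to\infty$ almost surely, and
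$$\sum_{k\ge0}\mathbb Ee^{-\alpha T_k}<\infty\qquad\text{for all }\alpha>0. \tag{6}$$

### A.2 FACTS ABOUT REFLECTED BROWNIAN MOTION

Let $B$ solve (1) with $U=0$. For $\alpha>0$ and bounded measurable $\varphi$, set $G_\alpha\varphi(x)=\mathbb E_x\int_0^\infty e^{-\alpha t}\varphi(B_t)\,dt$. We use two standard facts.

First, $B_t$ has a density for $t>0$, and $f=G_\alpha\varphi$ is the weak solution of the Neumann problem:
$$\int_{\mathcal C}(\nabla f\cdot\nabla\psi+\alpha f\psi)=\int_{\mathcal C}\varphi\psi\qquad\text{for all }\psi\in C_c^\infty(\mathbb R^d). \tag{7}$$
This holds on every bounded Lipschitz domain [Bass and Hsu, 1991].

Second, on a convex body, mirror coupling bounds the total variation distance between the laws of $B_t$ from $x$ and from $x'$ by $|x-x'|/(2\sqrt t)$; see Bubeck et al. [2018]. Integrating in $t$ gives
$$\mathrm{Lip}(G_\alpha\varphi)\le2\|\varphi\|_\infty/\sqrt\alpha. \tag{8}$$
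In particular, (7) extends by density to all $\psi\in W^{1,1}(\mathbb R^d)$.

### A.3 PROOF OF THEOREM 2

Fix $\alpha>4L^2$. Define
$$\nu=\sum_{k\ge0}\mathbb E\big[e^{-\alpha T_k+U(\theta_k)}\delta_{\theta_k}\big],\qquad u=V*\nu,\qquad q=e^{-U}u.$$
By (6) the measure $\nu$ is finite, so $u,q\in W^{1,1}(\mathbb R^d)$. Summing (4) over the steps gives
$$\mathbb E\int_0^\infty e^{-\alpha t}\varphi(Y_t)\,dt=\int_{\mathcal C}q\varphi.$$
Now sum (5) over the steps, with $s_0=0$ and weights $e^{-\alpha T_k}$. The left sides telescope. Since $e^{-U}\nabla u=\nabla q+q\nabla U$, we get
$$f(\theta_0)=\int_{\mathcal C}\big(\nabla q\cdot\nabla f+\alpha qf+q\,\nabla U\cdot\nabla f\big)$$
for every Lipschitz $f$. Take $f=G_\alpha\varphi$ and use (7) with $\psi=q$:
$$f(\theta_0)=\int_{\mathcal C}q\,(\varphi+\nabla U\cdot\nabla f). \tag{9}$$

We next show that the diffusion satisfies the same identity. The process
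$$M_t=e^{-\alpha t}f(B_t)+\int_0^te^{-\alpha a}\varphi(B_a)\,da$$
is a bounded martingale in the filtration of $W$, and hence a stochastic integral against $W$. By interior elliptic regularity, $f\in W^{2,p}_{\rm loc}(\mathrm{int}\,\mathcal C)$ for every finite $p$. The Itô–Krylov formula identifies the integrand as $\sqrt2e^{-\alpha t}\nabla f(B_t)$ while $B_t$ is in the interior, which is the case for almost every $t$.

Under the Girsanov change of measure that turns $B$ into $X$, the process $M$ therefore acquires the drift $-e^{-\alpha t}\nabla U\cdot\nabla f$. Take expectations and let $t\to\infty$. This gives (9) with $q$ replaced by the density $q^*$ of $\int_0^\infty e^{-\alpha t}\,\mathrm{Law}(X_t)\,dt$.

Subtract the two identities and choose $\varphi=\mathrm{sign}(q-q^*)$. By (8),
$$\|q-q^*\|_{L^1(\mathcal C)}\le\frac{2L}{\sqrt\alpha}\,\|q-q^*\|_{L^1(\mathcal C)},$$
so $q=q^*$. For continuous $\varphi$, the bounded continuous functions $t\mapsto\mathbb E\varphi(Y_t)$ and $t\mapsto\mathbb E\varphi(X_t)$ thus have the same Laplace transform for all $\alpha>4L^2$. They are therefore equal. □

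### A.4 PROOF OF LEMMA 1

The transition kernel dominates $p_h(y-x)\mathbf 1_{\mathcal C}(y)\,dy$. Doeblin's theorem gives a unique stationary law $\mu$, and convergence to it in total variation.

*(i)* By (5) with $\alpha=s_0=0$, a probability measure $\mu$ on $\mathcal C$ is stationary if and only if $u=V*\mu$ satisfies $\int_{\mathcal C}\nabla u\cdot\nabla f=0$ for all Lipschitz $f$. This holds if $u$ is constant on $\mathcal C$.

Conversely, suppose it holds, and take $f=G_\lambda\varphi$ with $\lambda>0$. Then (7) gives $\int_{\mathcal C}u\varphi=\int_{\mathcal C}u\,\lambda G_\lambda\varphi$. By (7) and (8), $\lambda G_\lambda\varphi$ has the same mean on $\mathcal C$ as $\varphi$, and its Lipschitz constant vanishes as $\lambda\to0$. It converges uniformly to that mean. Hence $u$ equals a constant $b$ almost everywhere on $\mathcal C$.

*(ii)* By (4), the stationary mean step is $\mathbb E\eta=b\,\mathrm{vol}(\mathcal C)$. The function $V*\mu$ is lower semicontinuous, so it is at most $b$ everywhere on $\mathcal C$. Parseval's identity for each $p_t$, and Tonelli's theorem, give
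$$b\ge\int V*\mu\,d\mu=(2\pi)^{-d}\int\frac{|\hat u|^2}{\hat V},\qquad \frac1{\hat V(\omega)}=\frac{|\omega|^2}{1-e^{-h|\omega|^2}}\ge\max\Big\{|\omega|^2,\ \frac1h+\frac{|\omega|^2}2\Big\}. \tag{10}$$
In particular $u\in H^1$. Outside $\mathcal C$, use $u^2/h+|\nabla u|^2/2\ge|\nabla(u^2)|/\sqrt{2h}$. A set of finite volume that contains a convex body has at least its perimeter. The coarea formula thus gives $\int_{\mathcal C^c}|\nabla(u^2)|\ge b^2\,\mathrm{Per}(\mathcal C)$, and
$$b\ge b^2\Big(\frac{\mathrm{vol}(\mathcal C)}h+\frac{\mathrm{Per}(\mathcal C)}{\sqrt{2h}}\Big).$$
This says $\mathbb E\eta\le h/(1+\gamma)$, so $\mathbb P(\eta<h)\ge\gamma/(1+\gamma)$. Every shortened step ends on $\partial\mathcal C$. Finally, the divergence theorem gives $d\,\mathrm{vol}(\mathcal C)\le R\,\mathrm{Per}(\mathcal C)$.

*(iii)* By (10), $b\ge\int|\nabla u|^2$. The right side is at least $b^2$ times the Newtonian capacity of the ball, which is $d(d-2)\,\mathrm{vol}(\mathcal C)/r^2$. □

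### A.5 PROOF OF THEOREM 3

Set
$$Q=\frac{R^2}{r^2},\qquad\beta=\frac4{\bar s^2}+4L^2d,\qquad\alpha=36L^2+\frac{\beta+d^2/r^2}{Q}.$$

**Step 1: the energy norm.** From (2), $\hat w_s(\omega)=a(s)e^{-\sigma(s)|\omega|^2}$, where
$$a(s)=(1+\kappa s)^{-d/2}e^{-\kappa sd/2},\qquad\sigma(s)=\frac{s^2}{2(1+\kappa s)}.$$
Direct calculation gives
$$e^{-\kappa sd}\le a(s)\le\frac1{1+\kappa s}\le\frac{\sigma'(s)}{\tau'(s)}=\frac{1+\kappa s/2}{1+\kappa s}\le1.$$
Thus $a\tau'\le\sigma'$ and $\sigma\le\tau$. Integrating in the variable $\sigma$ yields
$$0\le\hat V_{s_0}(\omega)\le\frac{e^{-\sigma(s_0)|\omega|^2}}{\alpha+|\omega|^2}. \tag{11}$$

For a lower bound, keep only $s\le s_*=\min\{\bar s,1/(\kappa d)\}$. There $a\ge1/3$, and $\tau(s_*)\ge s_*^2/4\ge1/\beta$. Hence $\hat V\ge\frac13\int_0^{1/\beta}e^{-(\alpha+|\omega|^2)t}dt$. Using $(1-e^{-x})/x\ge1/(1+x)$, we conclude that
$$\alpha+|\omega|^2\le1/\hat V(\omega)\le3(\alpha+\beta+|\omega|^2). \tag{12}$$

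We may therefore equip $H^1(\mathbb R^d)$ with the inner product and seminorm
$$\langle u,f\rangle_V=(2\pi)^{-d}\int\hat u\,\overline{\hat f}\,/\hat V,\qquad\|f\|_{\mathcal C}^2=\int_{\mathcal C}(|\nabla f|^2+\alpha f^2)\le\|f\|_V^2.$$
For a finite measure $\nu$ and $u\in H^1$, Parseval's identity shows that
$$u=V*\nu\iff\nu(f)=\langle u,f\rangle_V\ \text{ for all Schwartz }f. \tag{13}$$
The identity on the right extends to bounded continuous $f\in H^1$, by truncation and mollification.

**Step 2: extension.** Let $\mathcal Z=\{f\in H^1:f=0\text{ a.e. on }\mathcal C\}$. We claim that
$$\|u\|_V^2\le57Q\,\|u\|_{\mathcal C}^2\qquad\text{for all }u\perp\mathcal Z. \tag{14}$$

Let $g$ be the gauge of $\mathcal C$. It is $1/r$-Lipschitz, and satisfies $|y|\le Rg(y)$ and $y\cdot\nabla g=g$ almost everywhere. The map $J(y)=y/g(y)^2$ is a locally bi-Lipschitz bijection from $\mathcal C^c$ onto $\mathrm{int}\,\mathcal C\setminus\{0\}$. On $\mathcal C^c$,
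$$DJ=g^{-2}\big(I-2y\nabla g^\top/g\big),\qquad|\det DJ|=g^{-2d},\qquad\|DJ\|_{\rm op}\le3R/r.$$
For smooth $f$, define $\tilde f=f$ on $\mathcal C$ and $\tilde f=g^{-d}\,f\circ J$ outside. This function is locally Lipschitz. Outside $\mathcal C$,
$$|\nabla\tilde f|\le g^{-d}\Big(\frac{3R}r|\nabla f|+\frac dr|f|\Big)\circ J.$$
Changing variables gives
$$\int_{\mathcal C^c}\tilde f^2=\int_{\mathcal C}f^2,\qquad\int_{\mathcal C^c}|\nabla\tilde f|^2\le18Q\int_{\mathcal C}|\nabla f|^2+\frac{2d^2}{r^2}\int_{\mathcal C}f^2.$$
By (12) and the choice of $\alpha$,
$$\|\tilde f\|_V^2\le3\Big(19Q\int_{\mathcal C}|\nabla f|^2+2\Big(\alpha+\beta+\frac{d^2}{r^2}\Big)\int_{\mathcal C}f^2\Big)\le57Q\,\|f\|_{\mathcal C}^2. \tag{15}$$
For $f\in C_c^\infty$ we have $f-\tilde f\in\mathcal Z$, so $\mathrm{dist}_V(f,\mathcal Z)^2\le57Q\|f\|_{\mathcal C}^2$. This extends to $H^1$ by continuity, and proves (14).

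**Step 3: contraction.** Define
$$\mathcal E(u,f)=\int_{\mathcal C}\big(\nabla u\cdot\nabla f+\alpha uf+f\,\nabla U\cdot\nabla u\big),$$
and define the operator $A$ by $\langle Au,f\rangle_V=\mathcal E(u,f)$. Its range is orthogonal to $\mathcal Z$.

Since $\alpha\ge36L^2$, the last term of $\mathcal E$ contributes at most $\frac16\|u\|_{\mathcal C}\|f\|_{\mathcal C}$ in absolute value. Therefore
$$\langle Au,u\rangle_V\ge\tfrac56\|u\|_{\mathcal C}^2,\qquad\|Au\|_V\le\tfrac76\|u\|_{\mathcal C}.$$
For $u\perp\mathcal Z$, expanding the square and applying (14) gives
$$\|(I-A)u\|_V^2\le\|u\|_V^2-\tfrac14\|u\|_{\mathcal C}^2\le\Big(1-\frac1{228Q}\Big)\|u\|_V^2. \tag{16}$$

**Step 4: the first step.** A point mass may have infinite energy, so we discard the runs whose first step is very short. Put $x=\theta_0$ and $s_0=\varepsilon R/(2\Lambda)$. Then $s_0\le\bar s$ and $\kappa s_0\le1$. Moreover,
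$$\mathbb P(S_1<s_0)\le\mathbb P(s_0|z|>\delta)+\mathbb E\,\kappa s_0(|z|^2+d)\le s_0\sqrt d\,(1/\delta+2L)\le\varepsilon/2.$$
For $k\ge1$, let
$$\nu_k(f)=\mathbb E\big[e^{-\alpha T_k+U(\theta_k)}f(\theta_k);\ S_1\ge s_0\big],\qquad u_k=V*\nu_k.$$
For Schwartz $f$, apply (5) to $e^Uf$. Use our $s_0$ for the first step, and $0$ in its place for later steps. This gives
$$e^{-U(x)}\nu_1(f)=e^{-\alpha\tau(s_0)}\int_{\mathcal C}w_{s_0}(y-x)f(y)\,dy-\mathcal E\big(V_{s_0}(\cdot-x),f\big), \tag{17}$$
$$\nu_{k+1}(f)=\nu_k(f)-\mathcal E(u_k,f). \tag{18}$$

Since $\sigma(s_0)\ge s_0^2/4$, Plancherel's theorem and (11) bound both $\|w_{s_0}\|_2^2$ and $\alpha\|V_{s_0}(\cdot-x)\|_{\mathcal C}^2$ by
$$(8\pi\sigma(s_0))^{-d/2}\le(2s_0)^{-d}.$$
Thus (17) implies
$$|\nu_1(f)|\le D\|f\|_{\mathcal C},\qquad D=3e^{U(x)}(2s_0)^{-d/2}\alpha^{-1/2}.$$
By the Riesz representation theorem and (13), we have $u_1\in H^1$, $u_1\perp\mathcal Z$ and $\|u_1\|_V\le D$. By (18), (13) and induction, $u_{k+1}=(I-A)u_k\perp\mathcal Z$. Now (16) gives
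$$\|u_k\|_V\le De^{-(k-1)/(456Q)}.$$

**Step 5: the tail bound.** Let $\tilde1$ be the extension of the constant $1$ from Step 2. By (15), $\|\tilde1\|_V^2\le57Q\alpha(2R)^d$. Hence
$$\nu_k(\mathcal C)=\langle u_k,\tilde1\rangle_V\le23\sqrt Q\,e^{U(x)}(R/s_0)^{d/2}e^{-(k-1)/(456Q)}.$$
Since $U(x)-U(\theta_k)\le2LR$, Markov's inequality gives
$$\mathbb P(N>k)=\mathbb P(T_k<T)\le\frac\varepsilon2+23\sqrt Q\Big(\frac{2\Lambda}\varepsilon\Big)^{d/2}\exp\Big(\alpha T+2LR-\frac{k-1}{456Q}\Big).$$
As $\Lambda\ge2\sqrt Q$, the right side is at most $\varepsilon$ for some
$$k\lesssim Q\big(\alpha T+LR+d\log(\Lambda/\varepsilon)\big).$$
Substituting the value of $\alpha$ gives the stated bound. Integrating this quantile bound over $\varepsilon\in(0,1)$ bounds $\mathbb EN$. □

### A.6 PROOF OF PROPOSITION 4

Let $\varphi$ be 1-Lipschitz, and put $F(t,x)=\mathbb E_x\varphi(X_t)$. Since $U$ and $\mathcal C$ are convex, synchronous coupling shows that $F(t,\cdot)$ is 1-Lipschitz.

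Reflection does not increase the distance to a point $x\in\mathcal C$. By Itô's formula, $b=\sup_{t\le\Delta}(\mathbb E_x|X_t-x|^2)^{1/2}$ therefore satisfies $b^2\le2d\Delta+2L\Delta b$. With the Markov property, this yields
$$|F(t+\Delta,x)-F(t,x)|\le b\le\sqrt{2d\Delta}+2L\Delta.$$

Apply Theorem 2 before and after one exact step of Algorithm 1, from any state. It shows that such a step preserves $F(T-T_k,\theta_k)$ in conditional expectation.

An inexact step differs from the exact one by at most $\varepsilon_b|z|$ in position. Since $\tau'\le\bar s$, it differs by at most $\bar s\varepsilon_b$ in time. It therefore changes the conditional expectation of $F$ by at most
$$\varepsilon_b\sqrt d+\sqrt{2d\bar s\varepsilon_b}+2L\bar s\varepsilon_b.$$
Sum over the first $\min\{k,\tilde N\}$ steps and let $k\to\infty$, using bounded convergence. The initial value is $\mathbb E\varphi(X_T)$ and the final value is $\varphi(\tilde\theta)$. Taking the supremum over $\varphi$ completes the proof. □
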